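# Sub-Goal Tree Games – Divide and Conquer for Stochastic Planning at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Sub-goal trees solve deterministic goal-based problems in a number of sequential rounds that is logarithmic in the horizon. Under stochastic dynamics their dynamic programming equation is biased, because it credits the agent with lucky outcomes. We determine, up to logarithmic factors, how many rounds it takes to remove this bias. The governing quantity is the *local span* $B$: the largest difference in optimal value between two outcomes of the same action. If the optimal policy of a finite Markov decision process takes $T$ steps on average, then $n$ iterations of our algorithm compute the optimal value with error $\tilde O(BT/n)$. Every transition may be random and irreversible. If, in addition, steps cost at least one and the agent can travel between any two outcomes of an action at expected cost at most $B$, then $\tilde O(1+B/\epsilon)$ rounds give $(1+\epsilon)$-optimal policies for all start and goal pairs. We prove a matching lower bound for all symmetric dynamic programming schemes of bounded arity. We also show that alternating Bellman and sub-goal backups from a pessimistic table needs $\Omega(B^2/\epsilon^2)$ rounds.

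## 1 Introduction

Goal-based planning asks for a cheap way to get from any state to any other. Bellman's equation moves information one step per round, so a distant goal requires a long chain of value functions, each computed from the last. Jurgenson et al. (2020) proposed the *sub-goal tree* (SGT), which splits a trajectory at its midpoint and recurses. Their dynamic programming (DP) equation doubles the horizon in each round.

That equation requires deterministic dynamics, and the first open question in their paper is whether the approach extends to stochastic environments. There are two obstacles. If every possible transition is treated as an edge, the tree finds the luckiest route. If the agent must instead reach each sub-goal with certainty, it pays to cancel noise that an optimal policy would ignore.

Our approach lets the tree choose its own outcomes, but requires that on average it choose them with the correct frequencies. An opponent enforces this by setting prices on outcomes. The main observation is that the resulting game becomes well conditioned when it is written on the tree. A segment of length $2^k$ has a value that is uncertain by about $2^kB$, and the error we can tolerate in that value also grows like $2^k$. The horizon cancels from the ratio, so a first-order method solves all levels at once.

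This gives the optimal value of a Markov decision process (MDP), including one with general rewards and time-varying dynamics (Theorem 1). When the noise can be corrected at bounded cost, the trees can also be executed as near-optimal policies (Theorem 2). For unit costs and relative error $\epsilon$, the worst-case picture is as follows.

| Method | Sequential rounds |
|---|---|
| Value iteration | order of the horizon, even if $B=0$ |
| Bellman and sub-goal backups from a pessimistic table | $\Omega(B^2/\epsilon^2)$ (Proposition 5) |
| Any symmetric scheme of bounded arity | $\Omega(B/\epsilon)$ (Theorem 3) |
| Sub-goal tree game | $\tilde O(1+B/\epsilon)$ (Theorems 1 and 2) |

## 2 Related work

Composing goal-conditioned values through the triangle inequality goes back to Kaelbling (1993). Park et al. (2026) made divide-and-conquer value learning practical at scale, assuming deterministic dynamics. Chowdhury et al. (2026) proved that under noise this update converges to the value of the luckiest route, and added one-step Bellman targets to correct it. Myers et al. (2025) also combine Bellman backups with the triangle inequality, and Eysenbach et al. (2019) stitch short-range values by graph search. Proposition 5 limits the undiscounted, pessimistically initialized tabular form of these combinations. Macro-actions offer another decomposition, but the general guarantee of Hauskrecht et al. (1998) uses a number of macros exponential in the number of exits of a region.

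Solving MDPs exactly is P-complete, while deterministic MDPs can be solved in polylogarithmic parallel time (Papadimitriou & Tsitsiklis, 1987). Rates for value iteration and primal-dual methods depend on a global quantity, such as the horizon, the mixing time, or the full span of the value function (Jin & Sidford, 2020; Lee & Ryu, 2025). Zanette & Brunskill (2019) used the local span to bound regret. We know of no earlier published bound on parallel depth in terms of it.

Several of our tools are borrowed. Charging a clairvoyant planner a martingale penalty is information-relaxation duality (Rogers, 2007; Brown et al., 2010). Arief et al. (2026) use related reduced costs to apply Dijkstra's algorithm to stochastic shortest paths. Preconditioning a flow problem for a first-order method follows work on undirected graphs (Sherman, 2017b). Our solver combines the regularizer of Sherman (2017a) with optimistic updates (Rakhlin & Sridharan, 2013), and its rate is already known from Jambulapati & Tian (2023). The new ingredient is the tree formulation, whose conditioning depends only logarithmically on the horizon. Our general lower bound combines the symmetry arguments of Cai et al. (1992) and Berkholz & Nordström (2016) with the polynomial checks used in interactive proofs (Goldwasser et al., 2015).

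## 3 Problem Formulation and Notation

We consider a known MDP with $N$ states, a finite action set $\mathcal A$, available actions $\mathcal A(u)\subseteq\mathcal A$, transition probabilities $P(x|u,a)$, and costs $c(u,a)>0$. A state $x$ with $P(x|u,a)>0$ is an *outcome* of $(u,a)$. Let $V^*(u,g)\in[0,\infty]$ be the least expected cost of reaching $g$ from $u$.

Until Theorem 2, we fix a start $s$ and a goal $g\ne s$, and assume that $V^*(u)=V^*(u,g)$ is finite for all $u$. Then $V^*$ satisfies Bellman's equation and a stationary optimal policy exists (Bertsekas & Tsitsiklis, 1991). Fix one, and let $\tau$ be its arrival time at $g$. We are given bounds $H$ and $T=2^{j_0}$, with $j_0$ an integer, such that

$$\max_u \mathbb E_u[\tau]\le H,\qquad \mathbb E_s[\tau]\le T\le 2H .$$

Finite-horizon problems with arbitrary time-varying costs and dynamics are a special case: add time to the state and a constant to all costs.

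**Local span:** For a function $V$ on states, let

$$\operatorname{lsp}(V)=\max\{V(x)-V(x') : x,x'\text{ are outcomes of the same }(u,a),\ u\neq g\}.$$

We assume a known bound $B\ge\operatorname{lsp}(V^*)$. Deterministic systems allow $B=0$. For a seller who offers one unit of stock per step, $B$ can be taken to be the largest price, although sales cannot be undone.

An MDP is *$B$-recoverable* if $V^*(x,x')\le B$ whenever $x,x'$ are outcomes of the same $(u,a)$. By the triangle inequality, this bounds the local span for every goal. For example, take any connected undirected graph with unit costs, where a move slips to an arbitrary neighbor with probability $p<1/2$. Two outcomes are within distance two, and the distance to a target can be made to drift down at rate $1-2p$. So $B=2/(1-2p)$ works, whatever the size of the graph.

**Rounds:** Let $\Omega$ be the set of all states and actions. A *symmetric scheme of arity $k$* computes tables $F_0,F_1,\dots$ on $\Omega^k$, whose entries may be arbitrary objects.

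- The entry $F_0(\bar\omega)$ records the model restricted to the tuple $\bar\omega$: types, equalities, availability of actions, costs, and transition probabilities.
- For $\omega\in\Omega$, list the entries of $F_t$ at all $k$-tuples formed from the coordinates of $(\bar\omega,\omega)$. Then $F_{t+1}(\bar\omega)$ is any function of the multiset of these lists over $\omega$.
- After $n$ rounds, the answer for $(s,g)$ is read from $F_n(s,g,\dots,g)$.

Bellman backups, SGT backups, and matrix products each take $O(1)$ rounds.

**Notation:** $\tilde O$ hides polylogarithmic factors in the size of the MDP, the horizon, and the displayed parameters. We assume exact real arithmetic.

## 4 Approximate Dynamic Programming

We first express $V^*(s)$ through deterministic sub-goal trees, and then turn that expression into a game. All proofs are in the appendix.

### 4.1 Sub-Goal Trees with Prices on Luck

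The *optimistic graph* has an edge $e=(u,a,x)$ from $u$ to $x$, of cost $c(u,a)$, for each $u\ne g$, each available $a$, and each outcome $x$. It also has an idle loop of cost zero at every state. A *price vector* $y\in Y$ assigns a number in $[-B/2,B/2]$ to each non-idle edge, and changes its cost to

$$c_y(u,a,x)=c(u,a)+\sum_{x'}P(x'|u,a)\,y(u,a,x')-y(u,a,x).$$

Idle loops remain free. Let $V_k^y(u,w)$ be the least priced cost of a walk with $2^k$ edges from $u$ to $w$. It obeys the SGT equation of Jurgenson et al. (2020):

$$V_0^y(u,w)=\min_{e:u\to w}c_y(e),\qquad V_k^y(u,w)=\min_m\{V_{k-1}^y(u,m)+V_{k-1}^y(m,w)\}.\tag{1}$$

We write $V_k$ for the table with $y=0$. The following is a form of information-relaxation duality.

**Proposition 1.**

1. *For every $y\in Y$, $|V_k^y-V_k|\le 2^kB$ wherever $V_k$ is finite.*
2. *For every $y\in Y$, the optimal policy's trajectory from $s$ has expected priced cost $V^*(s)$.*
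3. *For some $y^*\in Y$, every walk from $s$ to $g$ has priced cost at least $V^*(s)$, with equality on every trajectory of the optimal policy.*

*In particular, if $\tau\le2^k$ almost surely, then $V^*(s)=\max_{y\in Y}V_k^y(s,g)$.*

A *stochastic SGT policy* $\pi$ draws a depth for the root $(s,g)$. It then recursively draws a midpoint for each node, and an edge for each leaf, given the node's level and endpoints. The result is a random walk $\xi$ from $s$ to $g$. Let $f(u,a,x)$ be the expected number of uses of an edge, and let $f(u,a)$ and $f(u)$ be its marginals. The *mismatch* of $\pi$ measures its reliance on luck:

$$\operatorname{mis}(\pi)=\tfrac12\sum_{u,a,x}\big|f(u,a,x)-f(u,a)P(x|u,a)\big| .$$

Maximizing over each price separately gives

$$J(\pi):=\max_{y\in Y}\mathbb E_\pi[c_y(\xi)]=\sum_{u,a}f(u,a)c(u,a)+B\operatorname{mis}(\pi).\tag{2}$$

By Proposition 1(3), $J(\pi)\ge V^*(s)$ for every $\pi$. We seek a policy that nearly attains this bound.

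### 4.2 The Sub-Goal Tree Game

Fix an iteration budget $n\ge1$, and put

$$D=\lceil\log_2(2nH)\rceil,\qquad R=(2D+3)B,\qquad \Lambda=3(D+2)T .$$

A *node* is a triple $(k,u,w)$ with $0\le k\le D$ and $V_k(u,w)<\infty$. A *choice* at this node is an edge $e:u\to w$ if $k=0$, and a midpoint $m$ otherwise. Its *excess* is, respectively,

$$c(e)-V_0(u,w)\qquad\text{or}\qquad V_{k-1}(u,m)+V_{k-1}(m,w)-V_k(u,w).$$

The choice is *admissible* if its excess is at most $2^{k+1}B$.

The maximizing player picks $z=(y,W,v)$, with one number $W_k(u,w)$ per node, from the box $Z$ defined by

$$y\in Y,\qquad |W_k(u,w)-V_k(u,w)|\le 2^kR,\qquad |v-V_{j_0}(s,g)|\le TR .$$

The minimizing player picks a distribution $\mu$ over the following *rules*.

| Rule $r$ | Slack $\sigma_r(z)$ |
|---|---|
| admissible edge $e$ at $(0,u,w)$ | $c_y(e)-W_0(u,w)$ |
| admissible midpoint $m$ at $(k,u,w)$ | $2^{-k}\,[W_{k-1}(u,m)+W_{k-1}(m,w)-W_k(u,w)]$ |
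| root depth $j\in\{j_0,\dots,D\}$ | $2^{-j}\,[W_j(s,g)-v]$ |
| null rule | $0$ |

There are $K=O(DN^3+N^2|\mathcal A|)$ rules. The payoff is

$$\mathcal L(\mu,z)=v+\Lambda\sum_r\mu_r\sigma_r(z).\tag{3}$$

Any $\mu>0$ defines a stochastic SGT policy $\pi_\mu$. It draws the root depth $j$ with probability proportional to $2^{-j}\mu_j$, and at each node it draws an admissible choice with probability proportional to $\mu$. Let $\pi^{\rm gr}$ be the greedy tree of depth $j_0$ for the tables $V_k$, with ties broken uniformly at random.

**Proposition 2.** *Let $\mu>0$ and $z'\in Z$ have duality gap $G=\max_{z}\mathcal L(\mu,z)-\min_{\mu'}\mathcal L(\mu',z')$. Then*

$$\min\{J(\pi_\mu),J(\pi^{\rm gr})\}\le V^*(s)+G+4BT/n .$$

So an error in solving the game passes to the tree without amplification, even if the levels of $\mu$ are inconsistent with each other.

**Why not use the Bellman linear program?** The iteration count of a first-order method depends on the ratio between the range of the variables and the tolerated violation of the constraints. For a total error $\delta T$, Bellman's constraints may be violated by $\delta$, while the variables can range over an interval of length $H$ even with unit costs. In (3), level $k$ has range of order $2^kR$ and tolerance of order $2^k\delta/D$. The ratio is $\tilde O(B/\delta)$ at every level.

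## 5 Sub-Goal Tree Algorithms for MDPs

Section 5.1 solves the game, and Section 5.2 converts its solution into a policy for the MDP.

### 5.1 The SGT-PD Algorithm

Suppose $B>0$. Rescale each coordinate of $z$ to $[-1,1]$ and divide the payoff by $2R\Lambda$. As the proof of Theorem 1 verifies, the game then has the following form, up to an additive constant:

$$h^\top z+\sum_r\mu_r\lambda_r(z),\qquad \lambda_r(z)=b_r+\sum_iM_{ir}z_i,\qquad \sum_i|M_{ir}|\le1 .\tag{4}$$

Put $q_r(z)=\frac12\sum_i|M_{ir}|z_i^2$. Starting from $z^0=0$, the primal-dual updates for $t\ge1$ are

$$\mu^t_r\ \propto\ \exp\Big(-\tfrac1{34}\Big[\sum_{j=1}^{t-1}\lambda_r(z^j)+\lambda_r(z^{t-1})+q_r(z^{t-1})\Big]\Big),\tag{5}$$

$$z_i^t=\operatorname{clip}_{[-1,1]}\left(\frac{\sum_{j=1}^t(M\mu^j+h)_i}{\sum_r|M_{ir}|\,\mu^t_r}\right).\tag{6}$$

If the denominator vanishes, $z_i^t$ is the sign of the numerator.

**Proposition 3.** *For any game of the form (4) with $K$ rules, the averages $\bar\mu,\bar z$ of iterates $1,\dots,n$ have duality gap at most $(34\ln K+5)/n$.*

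> **Algorithm 1: SGT-PD**
>
> Input: the MDP, the pair $(s,g)$, the bounds $B,H,T$, and the budget $n$.
> 1. Compute $V_0,\dots,V_D$ by (1) and form $\pi^{\rm gr}$. If $B=0$, return it.
> 2. List the rules and run (5) and (6) for $t=1,\dots,n$.
> 3. For each of $\pi_{\bar\mu}$ and $\pi^{\rm gr}$, compute $f$ by one pass down the levels, and compute $J$ by (2).
> 4. Return the policy with the smaller value of $J$.

Our main result follows.

**Theorem 1.** *For every MDP as in Section 3 and every $B\ge\operatorname{lsp}(V^*)$, SGT-PD returns a stochastic SGT policy $\pi$ and its value $J(\pi)$, with*

$$V^*(s)\ \le\ J(\pi)\ \le\ V^*(s)+O\!\left(\frac{BT}{n}\,D^2\log K\right).$$

*The implied constant is absolute. The algorithm is a symmetric scheme of bounded arity with $O(n+D)$ rounds, and it uses $O((D+|\mathcal A|)N^3)$ operations per round for each pair $(s,g)$.*

For $B=0$ this recovers the exact logarithmic-depth result for deterministic systems. In general, an average error of $\epsilon$ per step takes $\tilde O(1+B/\epsilon)$ rounds.

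### 5.2 From Trees to Policies

The simplest way to act on a tree is the stationary policy $\beta(a|u)=f(u,a)/f(u)$, defined arbitrarily where $f(u)=0$.

**Proposition 4.** *If the value function $V^\beta$ is finite and $\operatorname{lsp}(V^\beta)\le B$, then $V^\beta(s)\le J(\pi)$.*

In a recoverable MDP we need no condition on $\beta$, because the agent can pay to obtain the outcomes that the tree counted on. Given a tree $\pi_{s,g}$ for every reachable pair, define the following procedure.

**Reach$(s,g)$:** Let $f$ be the counts of $\pi_{s,g}$. At a state $u\ne g$, take an action $a\sim\beta(\cdot|u)$ and observe its outcome $x$. Draw a planned outcome $x'\sim f(u,a,\cdot)/f(u,a)$, maximally coupled with $x$. If $x'\ne x$, call Reach$(x,x')$. Continue from $x'$.

The corrections use trees from the same algorithm, so no tracking controller has to be supplied.

**Theorem 2.** *Let $0<\epsilon\le1$.*

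**(a)** *In a $B$-recoverable MDP with costs at least one, $\tilde O(1+B/\epsilon)$ rounds produce trees for which Reach$(s,g)$ has expected cost at most $(1+\epsilon)V^*(s,g)$, for every pair with $V^*(s,g)<\infty$.*

**(b)** *Suppose that the dynamics are $B$-recoverable under unit costs and that every state has an action. For any stationary costs in $[0,1]$ and any horizon $L$, $\tilde O(1+B/\epsilon)$ rounds produce a policy whose expected $L$-step cost is within $\epsilon L$ of optimal.*

## 6 Lower Bounds

The rate $B/\epsilon$ cannot be improved by using larger tuples or more elaborate backups.

**Theorem 3.** *Fix $k\ge2$. For all $n\ge1$ and $B\ge1$, there is a $B$-recoverable unit-cost MDP, of size polynomial in $n$, with states $s_0,s_1,g$ such that*

$$V^*(s_0,g)=n+2,\qquad V^*(s_1,g)\ge n+2+B/2,$$

*and every $n$-round symmetric scheme of arity $k$ gives the same answer for $(s_0,g)$ and $(s_1,g)$. Hence a guarantee of answers in $[V^*,(1+\epsilon)V^*]$ requires $n\ge B/(2\epsilon)-2$.*

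Next, consider methods that maintain a table $V(u,w)$ by two kinds of sweep, each applied to any set of entries with $u\neq w$:

$$V(u,w)\leftarrow\min_a\Big\{c(u,a)+\sum_xP(x|u,a)V(x,w)\Big\},\qquad V(u,w)\leftarrow\min_m\{V(u,m)+V(m,w)\}.$$

These methods are quadratically slower, even if they receive exact short-range values for free.

**Proposition 5.** *For all $n\ge1$ and $B\ge1$, there is a $B$-recoverable unit-cost MDP with $O(n^2)$ states and a pair $(s,g)$ with the following property. Start from any table $V\ge V^*$ that is finite only where $V^*\le n$. After $n$ Bellman sweeps and any number of sub-goal sweeps, in any order,*

$$V(s,g)\ge\Big(1+\frac{B}{16\sqrt n}\Big)V^*(s,g).$$

## 7 Conclusion

Sub-goal trees extend to stochastic environments. Up to logarithmic factors, the number of rounds they need is the local span divided by the error per step, and no symmetric scheme of bounded arity has a better worst-case rate.

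Our results concern sequential depth in known, tabular models, and they do not reduce total work. Three questions remain. (1) Without recoverability we obtain the optimal value, but a near-optimal policy only under the condition of Proposition 4. Does a bound on $\operatorname{lsp}(V^*)$ alone suffice? (2) Can the cubic work per round be reduced? (3) Can the game be solved reliably from samples with function approximation?

## References

Arief, M. M., Akarma, A., and Irfan, A. A. A. Dijkstra as an oracle for online stochastic shortest path navigation with provable guarantees. arXiv:2608.17703, 2026.

Berkholz, C. and Nordström, J. Near-optimal lower bounds on quantifier depth and Weisfeiler–Leman refinement steps. *LICS*, 2016.

Bertsekas, D. P. and Tsitsiklis, J. N. An analysis of stochastic shortest path problems. *Mathematics of Operations Research*, 16(3), 1991.

Brown, D. B., Smith, J. E., and Sun, P. Information relaxations and duality in stochastic dynamic programs. *Operations Research*, 58(4), 2010.

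Cai, J.-Y., Fürer, M., and Immerman, N. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12(4), 1992.

Chowdhury, A. M., Chowdhury, M. S. I., Arman, S. E., and Hasan, M. M. GTRL: Grounding divide-and-conquer value learning with temporal differences. arXiv:2609.33259, 2026.

Eysenbach, B., Salakhutdinov, R., and Levine, S. Search on the replay buffer: Bridging planning and reinforcement learning. *NeurIPS*, 2019.

Goldwasser, S., Kalai, Y. T., and Rothblum, G. N. Delegating computation: Interactive proofs for muggles. *Journal of the ACM*, 62(4), 2015.

Hauskrecht, M., Meuleau, N., Kaelbling, L. P., Dean, T., and Boutilier, C. Hierarchical solution of Markov decision processes using macro-actions. *UAI*, 1998.

Jambulapati, A. and Tian, K. Revisiting area convexity: Faster box-simplex games and spectrahedral generalizations. *NeurIPS*, 2023.

Jin, Y. and Sidford, A. Efficiently solving MDPs with stochastic mirror descent. *ICML*, 2020.

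Jurgenson, T., Avner, O., Groshev, E., and Tamar, A. Sub-goal trees – a framework for goal-based reinforcement learning. *ICML*, 2020.

Kaelbling, L. P. Learning to achieve goals. *IJCAI*, 1993.

Lee, J. and Ryu, E. K. Optimal non-asymptotic rates of value iteration for average-reward Markov decision processes. *ICLR*, 2025.

Myers, V., Zheng, B. C., Eysenbach, B., and Levine, S. Offline goal-conditioned reinforcement learning with quasimetric representations. *NeurIPS*, 2025.

Papadimitriou, C. H. and Tsitsiklis, J. N. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12(3), 1987.

Park, S., Oberai, A., Atreya, P., and Levine, S. Transitive RL: Value learning via divide and conquer. *ICLR*, 2026.

Rakhlin, A. and Sridharan, K. Optimization, learning, and games with predictable sequences. *NeurIPS*, 2013.

Rogers, L. C. G. Pathwise stochastic optimal control. *SIAM Journal on Control and Optimization*, 46(3), 2007.

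Sherman, J. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. *STOC*, 2017a.

Sherman, J. Generalized preconditioning and undirected minimum-cost flow. *SODA*, 2017b.

Zanette, A. and Brunskill, E. Tighter problem-dependent regret bounds in reinforcement learning without domain knowledge using value function bounds. *ICML*, 2019.

## A Proofs

**Proof of Proposition 1**

Part 1 follows from $|c_y(e)-c(e)|\le B$.

Along a trajectory, the terms $c_y(e)-c(e)$ are bounded martingale differences. Since $\mathbb E_s\tau<\infty$, optional stopping gives part 2.

For part 3, let $y^*(u,a,x)$ be $V^*(x)$ minus the midpoint of the range of $V^*$ on the outcomes of $(u,a)$. Then $y^*\in Y$, and Bellman's equation gives

$$c_{y^*}(u,a,x)=c(u,a)+\sum_{x'}P(x'|u,a)V^*(x')-V^*(x)\ \ge\ V^*(u)-V^*(x),$$

with equality for optimal actions. Summing along a walk proves part 3.

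If $\tau\le2^k$, pad each trajectory with idle loops. Part 2 gives $V_k^y(s,g)\le V^*(s)$ for all $y$, and part 3 gives equality at $y^*$. ∎

**Proof of Proposition 2**

Write $V^*=V^*(s)$ and $\Delta=G+4BT/n$. Since $\mathbb E_s\tau\le T$, some trajectory of the optimal policy has length at most $T$. By Proposition 1, $V_{j_0}^{y^*}(s,g)=V^*$, and so

$$|V_{j_0}(s,g)-V^*|\le BT.\tag{7}$$

Hence $J(\pi^{\rm gr})\le V_{j_0}(s,g)+BT\le V^*+2BT$. This settles the case $\Delta\ge2BT$, so assume $\Delta<2BT$.

*Step 1: the game value is not much above $V^*$.* Fix $z=(y,W,v)\in Z$ and put $\delta=-\min_r\sigma_r(z)$. The null rule ensures $\delta\ge0$.

Every minimizer in (1) at a node is admissible. Indeed, by Proposition 1(1), its unpriced value is at most $V_k^y(u,w)+2^kB\le V_k(u,w)+2^{k+1}B$. Applying $\sigma_r\ge-\delta$ to these minimizers, induction on $k$ gives $W_k\le V_k^y+(k+1)2^k\delta$. The root rules then give

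$$v\le V_j^y(s,g)+(D+2)2^j\delta,\qquad j_0\le j\le D.\tag{8}$$

Let $\xi^*$ be the optimal policy's trajectory from $s$, and let $\mathcal E$ be the event $\tau\le2^D$. On $\mathcal E$, apply (8) with the least $j\ge j_0$ such that $2^j\ge\tau$. Since $2^j\le T+2\tau$,

$$c_y(\xi^*)\ge v-(D+2)(T+2\tau)\delta .$$

Outside $\mathcal E$, use $c_y(\xi^*)\ge c_{y^*}(\xi^*)-2B\tau=V^*-2B\tau$. Now $\mathbb E\,c_y(\xi^*)=V^*$ and $\mathbb E[\tau\mid\mathcal E]\le T$, so

$$0\ \ge\ \Pr(\mathcal E)\,(v-\Lambda\delta-V^*)-2B\,\mathbb E[\tau\mathbf 1_{\mathcal E^c}].$$

By the Markov property,

$$\mathbb E\tau^2\le2\sum_{t\ge0}\mathbb E[(\tau-t)\mathbf 1_{\tau>t}]\le2H\sum_{t\ge0}\Pr(\tau>t)\le2HT .$$

Since $2^D\ge2nH$, we get $\mathbb E[\tau\mathbf 1_{\mathcal E^c}]\le\mathbb E\tau^2/2^D\le T/n$. Markov's inequality gives $\Pr(\mathcal E)\ge1/2$. Therefore

$$\min_{\mu'}\mathcal L(\mu',z)=v-\Lambda\delta\le V^*+4BT/n .$$

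Applying this to $z'$ and using the definition of $G$,

$$\mathcal L(\mu,z)\le V^*+\Delta\qquad\text{for all }z\in Z.\tag{9}$$

*Step 2: the values of $\pi_\mu$ lie in the box.* Fix $y\in Y$. Let $W_k(u,w)$ be the expected priced cost of the walk that $\pi_\mu$ generates below the node $(k,u,w)$.

For any realized subtree, its unpriced cost minus $V_k(u,w)$ telescopes to the sum of the excesses of its choices. Level $i$ has $2^{k-i}$ choices, each with excess in $[0,2^{i+1}B]$. Prices change the total by at most $2^kB$. Thus

$$|W_k(u,w)-V_k(u,w)|\le(k+1)2^{k+1}B+2^kB\le2^kR .$$

*Step 3: rounding.* Use the $y$ and $W$ of Step 2. By the definition of $\pi_\mu$, the $\mu$-weighted slacks of the choices at each node sum to zero. Put $J_y=\mathbb E_{\pi_\mu}[c_y(\xi)]$ and $\kappa=\sum_j2^{-j}\mu_j$. Only the root rules contribute, so

$$\mathcal L(\mu,(y,W,v))=v+\Lambda\kappa\,(J_y-v).$$

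Suppose $J_y>V^*+\Delta$, and take $v=\min\{J_y,V^*+2BT\}$. By (7) and $R\ge3B$, this $v$ lies in its allowed interval. The payoff is at least $v>V^*+\Delta$, contradicting (9). So $J_y\le V^*+\Delta$ for every $y$, which gives $J(\pi_\mu)\le V^*+\Delta$. ∎

**Proof of Proposition 3**

In this proof $\mathcal L$ denotes the payoff (4). Let $\mu^{-1}=\mu^0$ be uniform and $z^{-1}=z^0=0$. Define

$$\psi_t(z)=\sum_{j=1}^t\mathcal L(\mu^j,z)-\langle\mu^t,q(z)\rangle,\qquad \chi_t(\mu)=\sum_{j=1}^t\mathcal L(\mu,z^j)+34\,\mathrm{KL}(\mu\|\mu^0),$$

and $e^t=\lambda(z^{t-1})-\lambda(z^t)+q(z^{t-1})$.

For every $t\ge0$, the point $z^t$ maximizes the concave quadratic $\psi_t$ on the box, and $\mu^t$ minimizes $\chi_t+\langle e^t,\cdot\rangle$ on the simplex. Hence, for all feasible $z$ and $\mu$,

$$\psi_t(z)\le\psi_t(z^t)-\langle\mu^t,q(z-z^t)\rangle,\tag{10}$$

$$\chi_t(\mu)=\chi_t(\mu^t)-\langle e^t,\mu-\mu^t\rangle+34\,\mathrm{KL}(\mu\|\mu^t).\tag{11}$$

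Let $\Phi_t=\psi_t(z^t)-\chi_t(\mu^t)$, so $\Phi_0=0$. Apply (10) at $z^{t+1}$ and (11) at $\mu^{t+1}$. The two terms $\mathcal L(\mu^{t+1},z^{t+1})$ in $\Phi_{t+1}$ cancel, leaving

$$\Phi_{t+1}-\Phi_t\le\langle\mu^{t+1}-\mu^t,\ e^t-q(z^{t+1})\rangle-\langle\mu^t,q(z^{t+1}-z^t)\rangle-34\,\mathrm{KL}(\mu^{t+1}\|\mu^t).\tag{12}$$

With products and square roots taken entrywise, put

$$\gamma_r^t=\sum_i|M_{ir}||z_i^{t+1}-z_i^t|\in[0,2],\qquad a_t=\big\|\sqrt{\mu^t}\,\gamma^t\big\|_2,\qquad d_t=\big\|\sqrt{\mu^{t+1}}-\sqrt{\mu^t}\big\|_2 .$$

Note that $a_{-1}=d_{-1}=0$. Cauchy–Schwarz gives $\langle\mu^t,q(z^{t+1}-z^t)\rangle\ge a_t^2/2$, and the standard Hellinger bound gives $\mathrm{KL}(\mu^{t+1}\|\mu^t)\ge d_t^2$.

For the first term of (12), the map $x\mapsto x^2/2$ is 1-Lipschitz on $[-1,1]$, so $|e^t-q(z^{t+1})|\le2\gamma^{t-1}+\gamma^t$ entrywise. Factor $\mu^{t+1}-\mu^t$ as a difference of squares. Cauchy–Schwarz, the triangle inequality, and $\gamma\le2$ then give

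$$\langle|\mu^{t+1}-\mu^t|,\gamma^t\rangle\le d_t(2a_t+2d_t),\qquad \langle|\mu^{t+1}-\mu^t|,\gamma^{t-1}\rangle\le d_t(2a_{t-1}+4d_{t-1}+2d_t).$$

The first term of (12) is therefore at most

$$d_t(2a_t+4a_{t-1}+8d_{t-1}+6d_t)\le\tfrac14(a_t^2+a_{t-1}^2)+30d_t^2+4d_{t-1}^2 .$$

It follows that $\Phi_{t+1}-\Phi_t\le\frac14(a_{t-1}^2-a_t^2)+4(d_{t-1}^2-d_t^2)$. Summing over $t$ gives $\Phi_n\le0$.

Finally, $0\le q\le1/2$ on the box, so $n\mathcal L(\bar\mu,z)\le\psi_n(z^n)+1/2$ for all $z$. The entries of $e^n$ lie in $[-2,5/2]$, so (11) gives $n\mathcal L(\mu,\bar z)\ge\chi_n(\mu^n)-9/2-34\ln K$ for all $\mu$. Subtracting proves the claim. ∎

**Proof of Theorem 1**

The lower bound is Proposition 1(3). If $B=0$, the upper bound follows from (7), so let $B>0$.

After rescaling $Z$, the absolute coefficients of a slack sum to at most:

- $B+R$ for an edge;
- $R/2+R/2+R$ for a midpoint;
- $R+2^{-j}TR$ for a root depth.

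Each is at most $2R$, which verifies (4). By Proposition 3, the duality gap in the original units is at most $2R\Lambda(34\ln K+5)/n$. Since $\bar\mu>0$, Proposition 2 gives

$$J(\pi)-V^*(s)\le\frac{BT}{n}\Big[6(D+2)(2D+3)(34\ln K+5)+4\Big].$$

To count rounds, index the tables by $(s,g,u,m,w)$ and $(s,g,u,a,x)$, and let each entry hold the iterates and running sums for all levels. Updates (5) and (6) use a bounded number of entrywise operations and sums over one index, so an iteration takes $O(1)$ rounds. Steps 1 and 3 take $O(1)$ rounds per level. No step refers to the names of states or actions. The work bound holds because $M$ has $O((D+|\mathcal A|)N^3)$ nonzero entries. ∎

**Proof of Proposition 4**

Every generated walk goes from $s$ to $g$, so

$$f(x)=\mathbf 1_{x=s}+\sum_{u,a}f(u,a,x)\qquad(x\ne g).\tag{13}$$

Construct $y\in Y$ from $V^\beta$ as $y^*$ was constructed from $V^*$. Then $c_y(u,a,x)=Q^\beta(u,a)-V^\beta(x)$, where $Q^\beta$ is the action value of $\beta$. Since $\sum_af(u,a)Q^\beta(u,a)=f(u)V^\beta(u)$, equation (13) gives $\mathbb E_\pi[c_y(\xi)]=V^\beta(s)$. By (2), this is at most $J(\pi)$. ∎

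**Proof of Theorem 2**

(a) Any possible transition can be forced at expected cost at most $\max c+B$, by taking its action and then recovering. So $V^*(u,g)$ is finite exactly when the optimistic graph has a walk from $u$ to $g$, and it is then at most $H:=N(\max c+B)$. Since costs are at least one, $H$ also bounds the expected arrival times.

For each goal, find the states with such a walk in $O(\log N)$ rounds. Delete the other states and all actions that can lead to them. This preserves the finite values, and the remaining problem has local span at most $B$.

For every reachable pair, run SGT-PD with $2B$ in place of $B$. Do so in parallel for all powers of two $T\le2H$ with $V_{j_0}(s,g)<\infty$, and keep the tree $\pi_{s,g}$ with the least $J$. One of these choices satisfies $\mathbb E_s\tau\le T\le2V^*(s,g)$. By Theorem 1, some $n=\tilde O(1+B/\epsilon)$ gives

$$J(\pi_{s,g})=\sum_{u,a}f(u,a)c(u,a)+2B\operatorname{mis}(\pi_{s,g})\le(1+\epsilon)V^*(s,g).\tag{14}$$

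In particular, $J(\pi_{x,x'})\le2B$ whenever $x,x'$ are distinct outcomes of one action.

Consider one call of Reach, leaving aside its nested calls. Its planned states form a Markov chain with kernel $Q(u,x)=\sum_af(u,a,x)/f(u)$. On the states $u\neq g$ with $f(u)>0$, equation (13) reads $f=\mathbf 1_s+fQ$. Iterating gives $\sum_{t\ge0}\mathbf 1_sQ^t\le f$. Thus the chain reaches $g$ almost surely, and it uses $(u,a)$ at most $f(u,a)$ times in expectation. By maximal coupling, the expected number of calls that it makes directly is at most $\operatorname{mis}(\pi_{s,g})$.

A caller always resumes at $x'$, regardless of the nested call's trajectory. We may therefore generate the tree of calls one generation at a time. Let $C_d(s,g)$ be the expected cost of the first $d$ generations. Then $C_0=0$ and

$$C_{d+1}(s,g)\le\sum_{u,a}f(u,a)c(u,a)+\operatorname{mis}(\pi_{s,g})\max_{x,x'}C_d(x,x'),$$

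where $x,x'$ range over outcomes of one action. Induction using (14) gives $C_d(s,g)\le J(\pi_{s,g})$ for all $d$ and all pairs. By monotone convergence, the whole tree of calls has expected cost at most $J(\pi_{s,g})$. Each call costs at least one, so this tree is finite almost surely and the procedure terminates.

(b) Let $U_t$ be the optimal $t$-step cost. From one outcome $x$, the agent can travel to another outcome $x'$ at expected cost at most $B$, and then act optimally for the remaining steps. Costs are non-negative, so $U_t(x)\le B+U_t(x')$.

Add time to the state and one to every cost. The resulting goal-based problem has local span at most $B$, and every walk from the start to the goal has exactly $L$ non-idle edges. Apply Theorem 1 with $2B$ in place of $B$, and subtract $L$. In $\tilde O(1+B/\epsilon)$ rounds we obtain a tree with

$$\sum_{u,a}f(u,a)c(u,a)+2B\operatorname{mis}(\pi)\le U_L(s)+\epsilon L .$$

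Execute it as in Reach, stopping the planning clock during corrections. Perform the corrections with the unit-cost trees from part (a). Each takes at most $2B$ expected steps, and hence has expected cost at most $2B$. By the visit bound in part (a), the expected cost of the entire run is at most the left side above. The run lasts at least $L$ steps, and its first $L$ steps cost no more than the whole. ∎

**Proof of Theorem 3**

*Construction.* Put $L=n+1$ and $p=2kL$. Take a directed graph with layers $0,\dots,L+1$. Layers $0$ and $1$ have one vertex each, the others have $p$ vertices, and all edges from each layer to the next are present. The *height* of a vertex is its layer, and the height of an edge is that of its tail. Vertices of heights $1,\dots,L$ are *inner*.

Let $\mathbb F$ be a field with between $2p$ and $4p$ elements. At each inner vertex, label the incident edges with distinct elements of $\mathbb F$. For a polynomial $\varphi$ attached to that vertex, let $\varphi(e)$ be its value at the label of $e$.

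The states are $g$ and the pairs $(e,b)$ of an edge and a *claim* $b\in\mathbb F$. There are three kinds of action, all of cost one.

- For an inner vertex $\nu$ and a polynomial $\varphi$ of degree at most $k$, the action $(\nu,\varphi)$ is available at $(e,b)$ if $e$ enters $\nu$ and $\varphi(e)=b$. It leads to $(e',\varphi(e'))$, where $e'$ is uniform among the $p$ edges leaving $\nu$.
- For each state $x\ne g$, the action $\mathrm{jump}_x$ is available at all states of the same height as $x$. It moves to $x$ with probability $1/B$, and otherwise stays in place.
- The action exit is available at $(e,0)$ when $e$ has height $L$, and leads to $g$.

Distinct outcomes of an action have equal heights, so the jumps make the MDP $B$-recoverable. Let $e_0$ be the edge of height zero, and put $s_b=(e_0,b)$.

*Values.* Every route from height zero needs $L$ vertex actions and one exit. From $s_0$, zero polynomials achieve this, so $V^*(s_0,g)=L+1$.

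A nonzero polynomial has at most $k$ roots, so a vertex action turns a nonzero claim into zero with probability at most $k/p$. From $s_1$, the probability of finishing without a successful jump is therefore at most $Lk/p=1/2$. The expected number of jump attempts is $B$ times the expected number of successes. Hence $V^*(s_1,g)\ge L+1+B/2$.

*Indistinguishability.* The *site* of $(e,b)$ and of $\mathrm{jump}_{(e,b)}$ is $e$, and the site of $(\nu,\varphi)$ is $\nu$. A *shift* $\theta$ on a set of sites assigns a field element $\theta_e$ to each edge and a polynomial $\theta_\nu$ of degree at most $k$ to each vertex. It acts by addition on the elements at these sites, and it fixes $g$ and exit. Call $\theta$ *consistent* if, for every edge $e$, the value $\theta_e$ and the values $\theta_\nu(e)$ at its endpoints agree whenever they are defined.

We prove the following for $0\le t\le n$:

> If $\theta$ is a consistent shift on the sites of $\bar\omega$ that vanishes at heights $\ge L-t$, then $F_t(\theta\bar\omega)=F_t(\bar\omega)$.

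For $t=0$, shifts preserve types, equalities, and the jump transitions. Consistency preserves the availability and transitions of vertex actions. Vanishing at height $L$ preserves the availability of exit.

For the inductive step, suppose that $\theta$ vanishes at heights $\ge L-t-1$. For each unassigned site separately, extend $\theta$ to that site as follows.

- If its height is at least $L-t$, assign zero. Only sites of height at least $L-t-1$ can constrain it, and $\theta$ vanishes there.
- If it is a lower edge, assign the common value given by its assigned endpoints, or zero if there are none.
- If it is a lower vertex, each of the at most $k$ assigned sites constrains at most one incident edge. Constraints on the same edge agree, so interpolation gives a suitable polynomial.

Each extension is consistent and vanishes at heights $\ge L-t$. Translate every $\omega\in\Omega$ by the value assigned to its site. This defines a bijection $\omega\mapsto\omega'$ of $\Omega$. By the inductive hypothesis, corresponding $k$-tuples from $(\bar\omega,\omega)$ and $(\theta\bar\omega,\omega')$ have equal entries in $F_t$. So the two multisets that determine $F_{t+1}$ are equal, which completes the induction.

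Finally, take $\bar\omega=(s_0,g,\dots,g)$, $\theta_{e_0}=1$, and $t=n$. Since $L-n=1$, the claim applies, and the answers for $s_0$ and $s_1$ coincide. ∎

**Proof of Proposition 5**

Put $L=4n$. The states are the pairs $(i,b)$ with $0\le b\le i<L$, where $i$ is the level, together with a goal $g$ at level $L$. An advance action moves to $(i+1,b)$ or $(i+1,b+1)$ with equal probability, and from level $L-1$ it moves to $g$. Two lateral actions change $b$ by $+1$ or $-1$, within its range, with probability $1/B$, and otherwise do nothing. This MDP is $B$-recoverable.

Let $s=(0,0)$, and let $r(u)$ be the number of levels from $u$ to $g$. Then $V^*(u,g)=r(u)$.

Suppose that $m\ne g$ lies $d\ge0$ levels ahead of $u$. A policy that reaches $m$ makes exactly $d$ advances, which add $X\sim\operatorname{Bin}(d,1/2)$ to the second coordinate. It therefore needs at least $|X-b_0|$ successful lateral moves, for a fixed integer $b_0$. By symmetry and convexity, $\mathbb E|X-b_0|\ge\mathbb E|X-d/2|$. The variance of $X$ is $d/4$ and its fourth central moment is at most $3(d/4)^2$, so Hölder's inequality gives $\mathbb E|X-d/2|\ge\sqrt{d/12}\ge\sqrt d/4$. Thus

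$$V^*(u,m)\ge d+\tfrac14B\sqrt d\ge(1+\eta)d,\qquad \eta:=\frac{B}{4\sqrt L}.\tag{15}$$

If $m$ lies behind $u$, then $V^*(u,m)=\infty$.

Both sweeps preserve $V\ge V^*$. We claim that after $t$ Bellman sweeps,

$$V(u,g)\ge(1+\eta)\,r(u)-\eta(n+t)\qquad\text{for all }u.\tag{16}$$

Initially, a finite entry has $r(u)\le n$, so (16) follows from $V(u,g)\ge r(u)$. A sub-goal sweep preserves (16): for $m\ne g$, add (15) to the bound for $V(m,g)$, and for $m=g$ the entry cannot decrease. A Bellman step costs one and lowers $r$ by at most one, so it weakens the bound by at most $\eta$. This proves (16).

Taking $u=s$ and $t=n$ gives $V(s,g)\ge(1+\eta/2)L=\big(1+B/(16\sqrt n)\big)V^*(s,g)$. ∎
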